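# Multi-pass Bayesian estimation with Gaussian updates: generic convergence and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Repeated Bayesian updates on one dataset drive the posterior towards the maximum likelihood estimates (MLEs). Lei et al (2023) proved this for the exact update under a Hessian condition. They conjectured that the moment-matching and variance-boosted updates, which are the ones used in multi-pass Bayesian estimation, converge to fixed points. We extend their theorem and decide the conjecture, for independent Gaussian marginals and exactly computed moments. If the likelihood is smooth, vanishes at infinity and satisfies a generic nondegeneracy condition, then moment matching converges from every Gaussian prior. From almost every such prior it concentrates at a local maximizer, at an explicit exponential rate. No concavity is assumed and the dimension is arbitrary. Without nondegeneracy the conjecture is false: in dimension six, the iterates can circle forever for an open set of priors, even when the log-likelihood is a polynomial. In contrast, variance boosting with a constant floor converges for every bounded likelihood that vanishes at infinity.

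**Keywords** Multi-pass Bayesian estimation · Moment matching · Maximum likelihood estimation · Data cloning

## 1 Introduction

Passing the same data through Bayes' rule many times weakens the influence of the prior. Data cloning (Lele et al 2007) uses this effect to compute MLEs, and multi-pass Bayesian estimation (MBE; Lei et al 2023) uses it to guard against a biased prior. The exact update $\mathcal B$ is rarely available in closed form. MBE therefore replaces each posterior by a product of univariate distributions with the same means and variances. This is the moment-matching update $\mathcal M$. The variance-boosted update $\mathcal V$ also keeps the variances above a floor.

The existing theory of MBE covers only $\mathcal B$. Theorem 1 and Corollary 1 of Lei et al (2023) show that its iterates concentrate exponentially fast on the MLEs, provided that the maximum is well separated and the Hessian is negative definite near it. For $\mathcal M$ and $\mathcal V$, those authors conjecture convergence to fixed points that are determined mainly by the data.

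In this paper we analyze both approximate updates, with Gaussian marginals and exact moments. We obtain four results.

1. For a generic smooth likelihood vanishing at infinity, $\mathcal M$ converges from every Gaussian prior. From almost every such prior, the limit is a point mass at a local maximizer (Theorem 1). For these likelihoods, the conclusion of Lei et al therefore holds for almost every prior exactly when all modes are global (Corollary 1).
2. A concentration theorem for Gaussian mixtures covers $\mathcal B$ and $\mathcal M$ together (Theorem 2). It contains the theorem and corollary of Lei et al. It also shows that $\mathcal M$ reaches the MLEs from every Gaussian prior if the likelihood is smooth, star-unimodal and vanishes at infinity.
3. With a constant floor, $\mathcal V$ converges for every bounded measurable likelihood vanishing at infinity. If the likelihood is also log-concave, the limit does not depend on the prior (Theorem 3).
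4. In general the conjecture fails for $\mathcal M$. It fails for a polynomial log-likelihood, and it fails for a smooth likelihood satisfying the assumptions of Lei et al (Theorem 4).

For the exact update, concentration is an instance of Laplace's principle, and limit laws and Wasserstein rates are known (Hwang 1980; Hasenpflug et al 2024). Those results rest on the formula $p_j\propto p_0\ell^j$, which moment matching destroys. The work closest to ours is that of Carrillo et al (2022), whose consensus-based scheme includes the full-covariance version of $\mathcal M$. They prove convergence to the optimizer for quadratic objectives and, under convexity assumptions, in dimension one. Andrieu et al (2024) allow much rougher objectives, but they prescribe the variances in advance and obtain stationarity along a subsequence.

Updates of this kind are known to be EM steps (Dayan and Hinton 1997; Brookes et al 2019), and Wang et al (2026) use this fact to analyze Gaussian updates with a fixed covariance. The classical EM theory (Wu 1983) concerns interior limit points. Here the variances tend to zero, possibly at very different speeds. Spiralling trajectories of descent methods are known for smooth non-analytic objectives (Absil et al 2005; Anagnostides et al 2026). Both of those papers recover convergence from analyticity, which Theorem 4 shows to be impossible for $\mathcal M$.

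Section 2 defines the updates and the assumptions. Section 3 proves the convergence results, Section 4 gives the counterexample, and Section 5 concludes. Genericity is proved in Appendix A.

## 2 Multi-pass Bayesian estimation with Gaussian marginals

The dataset is fixed throughout. Its likelihood $\ell:\mathbb R^d\to[0,\infty)$ is a bounded Borel function that is not zero almost everywhere. We write $\ell^*=\sup\ell$ and $\Theta_{ML}=\{\theta:\ell(\theta)=\ell^*\}$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration.

### 2.1 The update operators

Let $N(m,s)$ be the product Gaussian with means $m_i$ and variances $s_i\ge0$. By a *Gaussian prior* we mean one with all $s_i>0$. The *evidence* and its logarithm are

$$Z(m,s)=E_{N(m,s)}\,\ell(\theta),\qquad F=\log Z .$$

Both are real analytic where all $s_i>0$. We write $F_i=\partial_{m_i}F$ and $F_{ii}=\partial_{m_i}^2F$.

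The operator $\mathcal M$ maps $p=N(m,s)$ to $N(m',s')$, where $m'$ and $s'$ are the means and variances of the posterior $q=p\ell/Z$. Differentiating the Gaussian density gives

$$m_i'=m_i+s_iF_i,\qquad s_i'=s_i+s_i^2F_{ii}. \tag{1}$$

A coordinate with $s_i=0$ does not move. For $s_i>0$, the second equation can be written as

$$\frac1{s_i'}=\frac1{s_i}-\frac{F_{ii}}{1+s_iF_{ii}}. \tag{2}$$

The heat equation $2\partial_{s_i}Z=\partial_{m_i}^2Z$ gives

$$2\partial_{s_i}F=F_{ii}+F_i^2. \tag{3}$$

The operator $\mathcal V$ applies $\mathcal M$ and then replaces $s_i'$ by $\max\{s_i',v_i\}$, where the $v_i>0$ are constants.

To treat $\mathcal B$ and $\mathcal M$ together, we also allow a mixture $p_0=\int p\,\pi(dp)$ of product Gaussians. As in the Gaussian sum filter (Sorenson and Alspach 1971), the components are updated separately and the weights follow Bayes' rule:

$$p_j=\frac1{W_j}\int w_j(p)\,\mathcal M^jp\;\pi(dp),\qquad w_j(p)=\prod_{k<j}Z(\mathcal M^kp),\qquad W_j=\int w_j\,d\pi. \tag{4}$$

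Components with zero evidence are dropped. With a single component, Eq. 4 is the iteration of $\mathcal M$. Every prior is a mixture of point masses, and with that representation Eq. 4 is the iteration of $\mathcal B$.

### 2.2 Assumptions on the likelihood

Lei et al (2023) assume that, for some $\epsilon,\delta,\zeta>0$,

(a) $\ell(\theta)\le\ell^*-\delta$ whenever $d(\theta,\Theta_{ML})\ge\epsilon$, and

(b) $\nabla^2\ell(\theta)\preceq-\zeta\,\mathrm{Id}$ whenever $d(\theta,\Theta_{ML})<\epsilon$.

They also bound the top eigenvalue from below, which we do not need. Their proof tacitly requires the prior to charge every neighborhood $\{d(\theta,\Theta_{ML})<r\}$.

We call $\ell$ *regular* if it vanishes at infinity and has bounded continuous derivatives up to order five. A *mode* is a local maximizer at which $\ell>0$. For regular $\ell$, put $\xi_i=(m_i,\sigma_i)$ with $s_i=\sigma_i^2$, and define

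$$G(\xi)=\log E\,\ell(m_1+\sigma_1\omega_1,\dots,m_d+\sigma_d\omega_d),\qquad \omega\sim N(0,\mathrm{Id}).$$

This is a $C^5$ function on the open set $\{Z>0\}\subseteq\mathbb R^{2d}$, and it is even in each $\sigma_i$. We write $\nabla_iG$ for its gradient in $\xi_i$. For a set $I$ of coordinates, $\nabla_IG$ and $\nabla_I^2G$ denote the gradient and the Hessian in $(\xi_i)_{i\in I}$.

A point with $\nabla G=0$ is called *stationary*. By Eqs. 1 and 3, it is a fixed point of $\mathcal M$. We call $\ell$ *nondegenerate* if $\nabla_I^2G$ is nonsingular at every stationary point, for every nonempty $I$.

This condition is a natural extension of (b). At a stationary point $(\theta,0)$, the Hessian of $G$ in $(m,\sigma)$ is

$$H\oplus\operatorname{diag}(H_{11},\dots,H_{dd}),\qquad H=\nabla^2\log\ell(\theta), \tag{5}$$

so (b) gives the required nonsingularity at the MLEs. The condition is also generic.

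**Proposition 1** *Let $\ell$ be regular. For Lebesgue-almost every nonnegative polynomial $P$ of degree at most four, the likelihood $\ell(\theta)+P(\theta)e^{-|\theta|^2/2}$ is regular and nondegenerate.*

These polynomials form a cone with nonempty interior, so the perturbation can be arbitrarily small. The proof is in Appendix A.

## 3 Theoretical analysis

### 3.1 Monotonicity of the evidence

We start with the EM inequality, in a form that allows boosting.

**Lemma 1** *Let $p=N(m,s)$ have positive variances. Let $p'=N(m',s')$ be either $\mathcal Mp$, or $\mathcal Vp$ with $s_i\ge v_i$ for all $i$. Put $a_i=(m_i'-m_i)/\sqrt{s_i}$ and $b_i=s_i'/s_i-1$. Then*

$$F(m',s')-F(m,s)\ \ge\ \mathrm{KL}(p'\|p)=\frac12\sum_i\big(a_i^2+b_i-\log(1+b_i)\big).$$

*If $\ell$ vanishes at infinity, then $\{(m,s):Z\ge z\}$ is bounded for every $z>0$.*

*Proof* Let $q=p\ell/Z(p)$ have variances $\hat s_i$. Jensen's inequality gives

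$$\log\frac{Z(p')}{Z(p)}=\log E_q\frac{p'}{p}\ge E_q\log\frac{p'}{p}=\mathrm{KL}(p'\|p)+\frac12\sum_i\Big(\frac1{s_i}-\frac1{s_i'}\Big)(\hat s_i-s_i').$$

The last equality holds because $q$ and $p'$ have the same means. A summand can be nonzero only if $\hat s_i<s_i'=v_i\le s_i$, and it is then nonnegative.

For the second claim, choose $R$ such that $\ell\le z/2$ outside $[-R,R]^d$. If $Z\ge z$, then $p(|\theta_i|\le R)\ge z/(2\ell^*)$ for each $i$. This bounds first $s_i$ and then $m_i$. □

Applying the lemma to the coordinates with positive variance shows that $\mathcal M$ never decreases $Z$, even when some variances are zero.

**Lemma 2** *Let $\ell$ be regular, and let $\xi_j$ be the parameters of $\mathcal M^jp_0$ for a Gaussian prior $p_0$. Then $(\xi_j)$ stays in a compact subset of $\{Z>0\}$, and $\xi_{j+1}-\xi_j\to0$. For each $i$,*

$$\sum_js_{j,i}|\nabla_iG(\xi_j)|^2<\infty,\qquad |\xi_{j+1,i}-\xi_{j,i}|\le Cs_{j,i}|\nabla_iG(\xi_j)|. \tag{6}$$

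*At least one limit point of $(\xi_j)$ is stationary.*

*Proof* Compactness follows from Lemma 1. Since $F\le\log\ell^*$, the divergences in that lemma are summable. Hence $\sum_j(a_{j,i}^2+b_{j,i}^2)<\infty$, and $1+b_{j,i}$ is bounded away from zero. By Eqs. 1 and 3,

$$\sigma_i\nabla_iG=(a_i,\ b_i+a_i^2),\qquad |\xi_i'-\xi_i|\le\sigma_i(|a_i|+|b_i|).$$

This proves Eq. 6 and shows that the steps tend to zero.

The function $F_{ii}$ is bounded along the orbit, and $1+s_iF_{ii}=1+b_i$. Eq. 2 therefore gives $s_{j,i}\ge c/(j+1)$. Thus $\sum_j|\nabla G(\xi_j)|^2/(j+1)<\infty$, and $\nabla G(\xi_j)\to0$ along a subsequence. □

### 3.2 The moment-matching update

Lemma 2 does not show that all limit points are stationary. Coordinates with large variance might travel a long way while the others are almost frozen. The first step of the next proof excludes this.

**Theorem 1** *Let $\ell$ be regular and nondegenerate, and let $p_j=\mathcal M^jp_0$ for a Gaussian prior $p_0=N(m_0,s_0)$.*

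(i) *For every such prior, $\xi_j$ converges to a stationary point. In particular, $p_j$ converges weakly to a fixed point of $\mathcal M$.*

(ii) *For Lebesgue-almost every $(m_0,s_0)$, the limit is the point mass at a mode of $\ell$.*

(iii) *The point mass at any mode is the limit for a nonempty open set of priors.*

*Proof* (i) Let $\Omega$ be the set of limit points of $(\xi_j)$, and let $\xi^*\in\Omega$ be stationary. Choose an open neighborhood $U$ of $\xi^*$ on which all the matrices $\nabla_I^2G$ are nonsingular. Put $I(\xi)=\{i:\nabla_iG(\xi)=0\}$. Choose $\bar\xi\in\Omega\cap U$ such that $I=I(\bar\xi)$ has the fewest elements.

Every sufficiently small closed ball $B\subset U$ centered at $\bar\xi$ has three properties.

- On $B$ we have $|\nabla_iG|\ge c$ for all $i\notin I$.
- Every $\xi\in\Omega\cap B$ satisfies $\nabla_IG(\xi)=0$. Indeed $I(\xi)\subseteq I$, and minimality forces equality.
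- The only $\xi\in B$ with $\nabla_IG(\xi)=0$ and $\xi_i=\bar\xi_i$ for all $i\notin I$ is $\bar\xi$. This follows from the inverse function theorem, and is trivial if $I$ is empty.

Suppose that $\xi_j\not\to\bar\xi$. We may then choose $B$ so that the sequence leaves it infinitely often. Take $j_n\to\infty$ with $\xi_{j_n}\in B$ and $\xi_{j_n}\to\bar\xi$, and let $k_n$ be the first time after $j_n$ at which the sequence is outside $B$. For $i\notin I$, the first property and Eq. 6 give

$$|\xi_{k_n,i}-\xi_{j_n,i}|\le\frac Cc\sum_{j\ge j_n}s_{j,i}|\nabla_iG(\xi_j)|^2\to0 .$$

The steps tend to zero, so any limit point of $(\xi_{k_n})$ lies in $\Omega\cap\partial B$. It agrees with $\bar\xi$ outside $I$, which contradicts the other two properties. Hence $\xi_j\to\bar\xi$, and so $\bar\xi=\xi^*$.

(ii) We adapt the saddle-avoidance strategy of Lee et al (2019) and Panageas et al (2019) to step sizes that are themselves part of the state.

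Let $T$ be the map $(m,s)\mapsto(m',s')$ of Eq. 1. It is $C^1$ on $\{s\ge0,\ Z>0\}$ and analytic where all $s_i>0$. Its Jacobian determinant equals 1 at $s=0$. The determinant is therefore a nonzero analytic function on $\mathbb R^d\times(0,\infty)^d$, and it vanishes only on a null set. Consequently, preimages of null sets under $T$ are null.

Stationary points are isolated, so there are countably many. Fix one, $(m^*,s^*)$, that is not a point mass at a mode. It suffices to show that it attracts a null set of priors. We first exhibit an expanding direction.

*Case 1: $J=\{i:s_i^*>0\}$ is nonempty.* The slice on which $(m_i,s_i)=(m_i^*,0)$ for all $i\notin J$ is invariant under $T$. By Eqs. 1 and 3, the Jacobian of $T$ on this slice at the stationary point is $\mathrm{Id}+SH_J$. Here $S$ is diagonal with the positive entries $s_i^*$ and $2(s_i^*)^2$, and $H_J$ is the Hessian of $F$ in $(m_i,s_i)_{i\in J}$.

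The matrix $H_J$ is congruent to $\nabla_J^2G$, so it is nonsingular. By Eq. 3, its diagonal entries $F_{ii}$ are zero. It is therefore not negative definite, and so it has a positive eigenvalue. Thus $\nabla T(m^*,s^*)$ has an eigenvalue greater than 1. In this case we set $w=(m,s)$, $w^*=(m^*,s^*)$, $\gamma_j=1$, $\Phi_j(w)=T(w)-w$ and $A=\nabla T(w^*)-\mathrm{Id}$.

*Case 2: $s^*=0$.* Let $H=\nabla^2\log\ell(m^*)$. By Eq. 5, $H$ is nonsingular and all $H_{ii}\ne0$. Since $m^*$ is not a mode, $H$ has a positive eigenvalue. If some $H_{ii}>0$, then $s_i$ increases near $(m^*,0)$, and no orbit with $s_i>0$ converges to this point. We may therefore assume that $D=-\operatorname{diag}(H_{ii})$ is positive definite.

Put $\eta_{j,i}=1/(js_{j,i})$ and $w_j=(m_j,\eta_j)$. By Eq. 2, an orbit converging to $(m^*,0)$ satisfies $w_j\to w^*=(m^*,(D_{ii})_i)$. Set $\gamma_j=1/j$ and

$$\Phi_j(m,\eta)=\left(\Big(\frac{F_i}{\eta_i}\Big)_i,\ \Big(-\frac j{j+1}\Big[\eta_i+\frac{F_{ii}}{1+s_iF_{ii}}\Big]\Big)_i\right),\qquad s_i=\frac1{j\eta_i}.$$

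Since $F_i(m^*,0)=0$ and $\partial s_i/\partial\eta_i=O(1/j)$, the Jacobian $\nabla\Phi_j(w)$ converges, as $j\to\infty$ and $w\to w^*$, to a matrix of the form

$$A=\begin{pmatrix}D^{-1}H&0\\ *&-\mathrm{Id}\end{pmatrix}.$$

The eigenvalues of $A$ are real, and at least one is positive.

*Conclusion in both cases.* We have $w_{j+1}=w_j+\gamma_j\Phi_j(w_j)$ and $\sum_j\gamma_j=\infty$. Split $\mathbb R^{2d}=E_+\oplus E_-$ into spectral subspaces of $A$. In Case 1, $E_+$ corresponds to the eigenvalues with $|1+\lambda|>1$, and in Case 2 to those with $\lambda>0$. In both cases $E_+\ne\{0\}$. For suitable norms on $E_\pm$, some $c>0$ and all large $j$,

$$|(\mathrm{Id}+\gamma_jA)e|\ge(1+5c\gamma_j)|e|\ \text{ on }E_+,\qquad |(\mathrm{Id}+\gamma_jA)e|\le(1+c\gamma_j)|e|\ \text{ on }E_- .$$

Give $\mathbb R^{2d}$ the maximum of these two norms. Choose $n_0$ and a bounded convex neighborhood $U$ of $w^*$ in the state space such that the inequalities above hold, and $\|\nabla\Phi_j-A\|\le c$ on $U$, for all $j\ge n_0$.

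Consider two orbits that stay in $U$ from a time $n\ge n_0$ onwards, and write their difference as $e_j=e_j^++e_j^-$. If $|e_j^+|\ge|e_j^-|$, then

$$|e_{j+1}^+|\ge(1+4c\gamma_j)|e_j^+|,\qquad |e_{j+1}^-|\le(1+2c\gamma_j)|e_j^+| .$$

So if $0\ne e_n\in E_+$, then $|e_j|\to\infty$, which is impossible. The states at time $n$ whose orbits stay in $U$ thus form a Borel set that meets each translate of $E_+$ at most once. This set is null by Fubini's theorem, in the coordinates $w$ and hence also in $(m,s)$. Taking its preimage under $T^n$, and then the union over $n$, proves (ii).

(iii) At a mode $\hat\theta$, nondegeneracy makes the matrix in Eq. 5 negative definite. Choose a closed ball $B$ around $\xi^*=(\hat\theta,0)$ in which $\xi^*$ is the only stationary point and the only maximizer of $G$. Choose a smaller concentric open ball $B'$ that the update maps into $B$. By Lemma 1, an orbit starting in $B'$ with $G>\max_{B\setminus B'}G$ never leaves $B'$. By (i), it converges to $\xi^*$. □

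We can now say exactly when the theorem of Lei et al carries over to $\mathcal M$ for these likelihoods, and at what rate.

**Corollary 1** *Let $\ell$ be regular and nondegenerate. The following are equivalent:*

- *for almost every Gaussian prior, $p_j(d(\theta,\Theta_{ML})\le r)\to1$ for all $r>0$;*
- *every mode of $\ell$ is an MLE.*

*Moreover, whenever $p_j$ converges to the point mass at a mode $\hat\theta$, we have for all $r>0$*

$$\lim_{j\to\infty}\frac1j\log p_j(|\theta-\hat\theta|>r)=-\frac{r^2}2\min_i\big|\partial_i^2\log\ell(\hat\theta)\big| .$$

*Proof* The equivalence follows from parts (ii) and (iii). For the rate, put $\bar s_j=\max_is_{j,i}$. By Eq. 2, $1/(j\bar s_j)\to\min_i|\partial_i^2\log\ell(\hat\theta)|$. The probability $p_j(|\theta-m_j|>r)$ lies between $\Pr(\bar s_j\omega_1^2>r^2)$ and $\Pr(\bar s_j|\omega|^2>r^2)$. The logarithms of both are asymptotic to $-r^2/(2\bar s_j)$. Since this holds for every $r$ and $m_j\to\hat\theta$, the claim follows. □

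### 3.3 Mixtures and degenerate likelihoods

Concentration on the set $\Theta_{ML}$ can often be proved without nondegeneracy. Put $\ell_r=\sup\{\ell(\theta):d(\theta,\Theta_{ML})>r\}$, with $\sup\emptyset=0$. We call a regular $\ell$ *star-unimodal* if, for some $\theta^*$,

$$(\theta^*-\theta)^\top\nabla\ell(\theta)>0\quad\text{whenever }0<\ell(\theta)<\ell^* .$$

Every regular log-concave likelihood has this property. The MLE need not be unique, and the Hessian may be singular there.

**Theorem 2** *Suppose that $\ell_r<\ell^*$ for all $r>0$, and define $p_j$ by Eq. 4. Then $p_j(d(\theta,\Theta_{ML})\le r)\to1$ for all $r>0$ in each of the following cases.*

(i) *$\pi\{Z>z\}>0$ for every $z<\ell^*$.*

(ii) *$\ell$ is regular and satisfies (b), and $\pi$ charges the Gaussians with positive variances and $Z>z_0$. Here $z_0<\ell^*$ is a constant depending only on $\ell$.*

(iii) *$\ell$ is regular and star-unimodal, and $\pi$ charges the Gaussians with positive variances.*

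*In any of these cases, the convergence is exponentially fast if $\pi$ is carried by point masses, or if $\ell$ is regular and satisfies (b).*

The condition $\ell_r<\ell^*$ is automatic for regular $\ell$. It also follows from (a) and (b) by Taylor's theorem. Case (i) for point masses is thus the classical statement about $\mathcal B$, and it includes Theorem 1 and Corollary 1 of Lei et al. Cases (ii) and (iii) apply to finite mixtures, and in particular to $\mathcal M$ itself.

*Proof* Write $Z_k=Z(\mathcal M^kp)$, which is nondecreasing in $k$. We first show that

$$\pi\{\lim_kZ_k>z\}>0\quad\text{for every }z<\ell^* . \tag{7}$$

This is immediate in case (i).

In case (ii), $\Theta_{ML}$ is compact and discrete, hence finite. As $z\uparrow\ell^*$, the compact sets $\{Z\ge z\}$ shrink to $\Theta_{ML}\times\{0\}$. By Eq. 5, the points of this set are isolated among the stationary points. So for $z_0$ close to $\ell^*$, they are the only stationary points with $Z>z_0$. Lemma 2 now gives $Z_k\to\ell^*$ for the stated components.

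In case (iii), every stationary point satisfies

$$E\big[(\theta^*-\theta)^\top\nabla\ell(\theta)\big]=(\theta^*-m)^\top\nabla_mZ-\sigma^\top\nabla_\sigma Z=0 .$$

The integrand is continuous and nonnegative. Hence $\ell$ takes only the values $0$ and $\ell^*$ on the support of $N(m,s)$. This support is connected and $Z>0$, so $Z=\ell^*$. Lemma 2 again gives Eq. 7.

Now fix $0<z<\ell^*$. By Eq. 7, some set $A=\{Z_k>z\}$ has positive measure, and $W_j\ge z^{j-k}\int_Aw_k\,d\pi$ for $j\ge k$. Since $z$ is arbitrary and $W_j\le(\ell^*)^j$, we get $W_j^{1/j}\to\ell^*$.

At time $j$, the components with $Z_{\lfloor j/2\rfloor}\le z$ have total weight at most $z^{\lfloor j/2\rfloor}(\ell^*)^{\lceil j/2\rceil}/W_j$, which is exponentially small. By Markov's inequality, every other component satisfies

$$(\mathcal M^jp)\big(d(\theta,\Theta_{ML})>r\big)\le\frac{\ell^*-z}{\ell^*-\ell_r}. \tag{8}$$

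Letting $j\to\infty$ and then $z\uparrow\ell^*$ proves concentration.

For point masses, the left side of Eq. 8 is zero once $z>\ell_r$. If $\ell$ is regular and satisfies (b), choose $z$ so that $F_{ii}\le-c$ for all $i$ and $d(m,\Theta_{ML})\le r/2$ on $\{Z>z\}$. By Eq. 2, the components in Eq. 8 then have variances at most $2/(cj)$. A Gaussian tail bound makes the left side exponentially small, uniformly over these components. □

### 3.4 The variance-boosted update

For $\mathcal V$ no smoothness is needed, because the floor keeps the orbit where $F$ is analytic. We use the gradient inequality of Łojasiewicz (1965): if $g$ is real analytic near $x_0$, then $|g-g(x_0)|^\gamma\le C|\nabla g|$ near $x_0$, for some $\gamma\in(0,1)$. The passage from this inequality to finite length follows Absil et al (2005) and Attouch et al (2013).

**Theorem 3** *Let $\ell$ vanish at infinity. For every Gaussian prior, $\mathcal V^jp_0$ converges in total variation to a fixed point of $\mathcal V$.*

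*If $\ell$ is also log-concave, the limit is $N(m_v,v)$ for every prior, where $m_v$ is the unique maximizer of $Z(\cdot,v)$. If $\ell$ is moreover continuous, this limit gives probability tending to 1 to $\{d(\theta,\Theta_{ML})\le r\}$ as $v\to0$, for each $r>0$.*

*Proof* By Lemma 1, the points $x_j=(m_j,s_j)$ with $j\ge1$ lie in a compact box on which $s\ge v$, and $F(x_j)$ increases to a limit $F_\infty$. Put $\delta_j=F_\infty-F(x_j)$ and $\Delta_j=|x_{j+1}-x_j|$. The same lemma gives

$$\delta_j-\delta_{j+1}\ge c\Delta_j^2 .$$

If some $\Delta_j$ is zero, the sequence has reached a fixed point. We therefore assume that all $\Delta_j$, and hence all $\delta_j$, are positive.

Define the analytic function $g(m,\tau)=F(m,(v_i+\tau_i^2)_i)$, and put $\tau_{j,i}=\sqrt{s_{j,i}-v_i}$. We claim that $|\nabla g(m_j,\tau_j)|\le C\Delta_{j-1}$ for $j\ge2$. Eq. 1 gives $|\nabla_mF(x_{j-1})|\le C\Delta_{j-1}$. If $\tau_{j,i}=0$, then $\partial_{\tau_i}g=0$. Otherwise coordinate $i$ was not boosted in the last step, and Eqs. 1 and 3 give $|\partial_{s_i}F(x_{j-1})|\le C\Delta_{j-1}$. Since $\nabla F$ is Lipschitz on the box, these bounds also hold at $x_j$, which proves the claim.

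The limit points of $(m_j,\tau_j)$ form a compact set on which $g=F_\infty$. Cover this set by finitely many neighborhoods on which the gradient inequality holds. This gives $\gamma<1$ with $\delta_j^\gamma\le C\Delta_{j-1}$ for all large $j$. By concavity,

$$\delta_j^{1-\gamma}-\delta_{j+1}^{1-\gamma}\ge(1-\gamma)\delta_j^{-\gamma}(\delta_j-\delta_{j+1})\ge c\,\frac{\Delta_j^2}{\Delta_{j-1}}\ge c\,(2\Delta_j-\Delta_{j-1}).$$

Summing shows that $\sum_j\Delta_j<\infty$. Hence $x_j$ converges, and the limit is a fixed point by continuity. Its variances are positive, so the convergence holds in total variation.

Now let $\ell$ be log-concave. Gaussian convolution preserves log-concavity (Prékopa 1973), so $F$ is concave in $m$. A fixed point $(m,s)$ has $\nabla_mZ=0$. Suppose that $s_i>v_i$ for some $i$. Then also $\partial_{m_i}^2Z=0$.

Let $\psi(t)$ be the evidence when $(m_i,s_i)$ is replaced by $(t,s_i/2)$. This function is positive, smooth and log-concave, and it vanishes at infinity. If $t^*$ maximizes it, then $(t^*-t)\psi'(t)$ is nonnegative and not identically zero. But Gaussian integration by parts, with $t\sim N(m_i,s_i/2)$, gives

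$$E[(t^*-t)\psi'(t)]=(t^*-m_i)\,\partial_{m_i}Z-\tfrac{s_i}2\,\partial_{m_i}^2Z=0 .$$

This contradiction shows that $s=v$, and then $m$ maximizes $Z(\cdot,v)$ by concavity.

If there were two maximizers, the analytic function $Z(\cdot,v)$ would be constant on a segment, hence on a line. This is impossible because it vanishes at infinity. Finally, if $\ell$ is continuous and $\hat\theta\in\Theta_{ML}$, then $Z(m_v,v)\ge Z(\hat\theta,v)\to\ell^*$ as $v\to0$. Markov's inequality, as in Eq. 8, completes the proof. □

## 4 A non-convergent example

We now show that nondegeneracy cannot be dropped from Theorem 1, and that neither analyticity nor (a) and (b) ensure convergence.

**Theorem 4** *There are a polynomial $f\ge0$ of degree six on $\mathbb R^6$ and a circle $\Gamma\subset\{f=0\}$ with the following property. Let $\ell$ be a $C^4$ likelihood that equals $e^{-f}$ near $\Gamma$ and whose derivatives up to order four grow at most polynomially. Then, for a nonempty open set of Gaussian priors, the iterates $\mathcal M^jp_0=N(m_j,s_j)$ satisfy $s_j\to0$, and the set of limit points of $(m_j)$ is all of $\Gamma$.*

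One admissible likelihood is $\ell=e^{-f}$, for which $\Gamma$ consists of MLEs. Another is $\ell=\chi e^{-f}+\psi$. Here $0\le\chi\le1$ is a smooth, compactly supported cutoff equal to 1 near $\Gamma$, and $\psi$ is a smooth bump with disjoint support and a unique nondegenerate maximum of height 2. This second likelihood is regular and satisfies (a) and (b).

### 4.1 The likelihood

Write $\theta=(x,y)\in\mathbb R^2\times\mathbb R^4$, and define

$$L^\top=\frac12\begin{pmatrix}\sqrt2&0&1&1\\0&\sqrt2&1&-1\end{pmatrix},\qquad \Pi=\mathrm{Id}-LL^\top,\qquad \Xi(x)=\operatorname{diag}(x_1,-x_1,x_2,-x_2).$$

Since $L^\top L=\mathrm{Id}$, the matrix $\Pi$ is an orthogonal projection, and $y=Lu+z$ with $u=L^\top y$ and $z=\Pi y$. Put

$$K(x)=(1+|x|^2)\,\Pi+\tfrac25\,\Pi\,\Xi(x)\,\Pi,\qquad Q(u)=(-2u_1u_2,\ u_1^2-u_2^2),$$

$$f(x,y)=\tfrac12z^\top K(x)z+\tfrac14|u|^4+\tfrac12\big||u|^2x-Q(u)\big|^2,\qquad \Gamma=\{|x|=1,\ y=0\}.$$

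We have $f\ge0$, because $1+|x|^2\ge\frac25|x|$.

The three terms have distinct roles. The second pulls $u$ slowly towards zero, and the third makes $x$ record the direction of $u$. The first makes the variances of $y$ depend on $x$, in such a way that $u$ is always deflected to the same side.

We need three algebraic facts. First, $\Pi_{ii}=\frac12$ and $\Pi_{12}=\Pi_{34}=0$, while $\Pi_{ik}^2=\frac18$ for $i\le2<k$. So for a unit vector $h$, the diagonal part of $K(h)$ is

$$D(h)=\mathrm{Id}+\tfrac1{10}\Xi(h).$$

Second, for $z$ in the range of $\Pi$,

$$z^\top D(h)^{-1}K(h)z\ge\big(\tfrac{20}{11}-\tfrac49\big)|z|^2\ge\tfrac43|z|^2. \tag{9}$$

Third, $L^\top D(h)L=\mathrm{Id}+X/20$, where $X=\begin{pmatrix}h_1&h_2\\h_2&-h_1\end{pmatrix}$ and $X^2=\mathrm{Id}$. If $h=Q(\beta)/|\beta|^2$, then $X\beta=\beta^\perp:=(-\beta_2,\beta_1)$. Hence

$$\big(L^\top D(h)L\big)^{-1}\beta=\kappa\big(\beta-\tfrac1{20}\beta^\perp\big),\qquad \kappa=\tfrac{400}{399}. \tag{10}$$

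### 4.2 Proof of Theorem 4

For $m$ near $\Gamma$ and small $s$, Taylor's theorem gives $\partial_m^\alpha Z=\partial^\alpha\ell(m)+O(|s|)$ for $|\alpha|\le2$. Eqs. 1 and 2 become

$$m_i'=m_i-s_i\big(\partial_if(m)+O(|s|)\big),\qquad \frac1{s_i'}=\frac1{s_i}+\partial_i^2f(m)+O(|s|). \tag{11}$$

Index the iterates by $t=t_0+j$, and use primes for time $t+1$. From now on $(x,y)$ denotes the current mean. Let $\tau_1,\tau_2$ be the reciprocal variances of the $x$-coordinates, and let $t\Lambda$ be the diagonal matrix of the reciprocal variances of the $y$-coordinates. Define

$$R=(L^\top\Lambda L)^{-1}L^\top\Lambda,\qquad \beta=Ry,\qquad \rho=|\beta|,\qquad h=Q(\beta)/\rho^2 .$$

The vector $h$ has unit length and argument $2\arg\beta+\pi/2$.

We show that, for small $\rho_0$, the following conditions persist from time $t$ to time $t+1$:

$$t^{-1/20}\le\rho\le\rho_0,\quad |z|\le\rho^{11/4},\quad |x-h|\le\rho,\quad \|\Lambda-D(h)\|\le\rho^{1/2},\quad \tfrac12\le\frac{\tau_i}{t\rho^4}\le2. \tag{12}$$

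They hold strictly if $y=Lu$ with $|u|=\rho_0/2$, $x=h$, $\Lambda=D(h)$, $\tau_i=t_0\rho^4$, and $t_0$ is large. They therefore hold for a nonempty open set of priors.

Assume Eq. 12 at time $t$. The implied constants below do not depend on $t$ or $\rho_0$, and $o(\cdot)$ is uniform as $\rho\to0$.

*The derivatives.* We have $|s|=O(1/(t\rho^4))=O(\rho^{16})$. Since $RL=\mathrm{Id}$, we have $u=\beta-Rz=\beta+O(\rho^{11/4})$. It follows that

$$|u|^2x-Q(u)=\rho^2(x-h)+O(\rho^{15/4})=O(\rho^3).$$

Differentiating $f$ now gives

$$\begin{aligned}
\nabla_xf&=\rho^4(x-h)+O(\rho^{11/2}), & \partial_{x_i}^2f&=\rho^4(1+o(1)),\\
\nabla_yf&=K(x)z+\rho^2L\beta+O(\rho^4), & \partial_{y_i}^2f&=D_{ii}(h)+O(\rho).
\end{aligned}$$

Substituting in Eq. 11, we obtain

$$\begin{aligned}
x_i'&=x_i-\frac{\rho^4}{\tau_i}\big(x_i-h_i+O(\rho^{3/2})\big), & \tau_i'&=\tau_i+\rho^4(1+o(1)),\\
y'&=y-\frac1t\Lambda^{-1}\big(K(x)z+\rho^2L\beta+O(\rho^4)\big), & \Lambda'&=\Lambda-\frac{\Lambda-D(h)+O(\rho)}{t+1}.
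\end{aligned} \tag{13}$$

Apply $\Pi$ to the equation for $y'$. Since $\Lambda^{-1}K(x)=D(h)^{-1}K(h)+o(1)$, Eq. 9 yields

$$|z'|\le(1-1/t)|z|+O(\rho^3/t). \tag{14}$$

*The motion of $\beta$.* Since $(R'-R)L=0$, we have

$$\beta'-\beta=R(y'-y)+(R'-R)z' .$$

By Eq. 13, $R'-R=O(\rho^{1/2}/t)$, so the last term is $O(\rho^{13/4}/t)$. In the first term $K(x)z$ drops out, because $R\Lambda^{-1}=(L^\top\Lambda L)^{-1}L^\top$ and $L^\top K(x)=0$. Eq. 10 therefore gives

$$\beta'-\beta=-\frac{\kappa\rho^2}t\Big(\beta-\tfrac1{20}\beta^\perp+o(\rho)\Big).$$

In polar coordinates this reads

$$\rho'=\rho\Big(1-(\kappa+o(1))\frac{\rho^2}t\Big),\qquad \arg\beta'-\arg\beta=\Big(\frac\kappa{20}+o(1)\Big)\frac{\rho^2}t. \tag{15}$$

In particular, $h'-h=O(\rho^2/t)$.

*Closing the induction.* By Eq. 15, $\rho'\le\rho$ and $(t+1)(\rho')^{20}\ge t\rho^{20}$. This gives the first condition in Eq. 12.

Let $e$ be one of $|z|$, $|x-h|$ and $\|\Lambda-D(h)\|$, and let $\rho^k$ be its bound in Eq. 12. Eqs. 13 to 15 give

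$$e'\le\Big(1-\frac1{2t}\Big)e+o\Big(\frac{\rho^k}t\Big)\le\Big(1-\frac1{4t}\Big)\rho^k\le(\rho')^k .$$

Finally, both $\tau_i$ and $t\rho^4$ increase by $\rho^4(1+o(1))$, so their ratio stays in $[\frac12,2]$. Thus Eq. 12 holds for all $t\ge t_0$.

*The limit points.* By Eq. 15, $(\rho')^{-2}-\rho^{-2}$ lies between $c/t$ and $C/t$. Hence $\rho^2$ is of exact order $1/\log t$ as $t\to\infty$. It follows that $s\to0$, $y\to0$ and $x-h\to0$. The increments of $\arg\beta$ are positive and of order $1/(t\log t)$, so they tend to zero and have infinite sum. Therefore $h$ accumulates at every point of the unit circle, and the limit points of the mean form the set $\Gamma$. □

## 5 Conclusion

For Gaussian marginals, the conjecture of Lei et al (2023) has different answers for the two approximate updates. Variance boosting converges whenever the likelihood is bounded and vanishes at infinity. Moment matching converges for generic regular likelihoods, and then almost always to a mode, but it can circle forever on a degenerate likelihood.

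The analysis assumes exact moments and a constant floor. It applies to log-normal marginals if the moments are matched on the logarithmic scale and the assumptions hold in that parametrization. It does not cover Monte Carlo error, matching log-normal moments on the original scale, or the mean-dependent floor used in the experiments of Lei et al.

## Appendix A. Proof of Proposition 1

Regularity is clear. Let $\varphi(\theta)=e^{-|\theta|^2/2}$, and let $n$ be the dimension of the space of polynomials of degree at most four. Write $Z_P$ for the evidence of $\ell+P\varphi$.

The functions $P\varphi$ form the span of the derivatives $\partial^\alpha\varphi$ with $|\alpha|\le4$. Convolution with $N(0,s)$ maps this span bijectively onto the functions $\tilde P\varphi_s$ with $\deg\tilde P\le4$, where $\varphi_s=\varphi*N(0,s)$. Such a function is determined by its derivatives of order at most four at any one point. Hence, for each $(m,\sigma)$, the map

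$$P\mapsto u=(u_\alpha)_{|\alpha|\le4},\qquad u_\alpha=\partial_m^\alpha Z_P(m,s),$$

is an affine bijection of $\mathbb R^n$. Its inverse $P=\Psi(m,\sigma,u)$ is $C^1$ in all arguments, because $\ell$ has five bounded continuous derivatives.

Fix $I\ne\emptyset$ and $J\subseteq\{1,\dots,d\}$. Consider the points $(m,\sigma)$ with $\sigma_i\ne0$ exactly for $i\in J$. They form a manifold of dimension $d+|J|$. Since $\partial_{\sigma_i}Z_P=\sigma_i\partial_{m_i}^2Z_P$, stationarity at such a point requires

$$u_{e_i}=0\ \text{ for all }i,\qquad u_{2e_i}=0\ \text{ for }i\in J,$$

where $e_i$ is the $i$th unit multi-index. These equations define a subspace of dimension $n-d-|J|$.

At a stationary point, $\nabla^2G=\nabla^2Z_P/Z_P$, and the entries of $\nabla^2Z_P$ are

$$\partial_{m_i}\partial_{m_k}Z_P=u_{e_i+e_k},\qquad \partial_{\sigma_i}\partial_{m_k}Z_P=\sigma_iu_{2e_i+e_k},\qquad \partial_{\sigma_i}\partial_{\sigma_k}Z_P=\sigma_i\sigma_ku_{2e_i+2e_k}+\delta_{ik}u_{2e_i}.$$

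On the subspace above, $\det\nabla_I^2Z_P$ is therefore $\prod_{i\in I\cap J}\sigma_i^2$ times a polynomial in $u$ alone.

This polynomial is not identically zero. Take $u_{3e_i}=1$ for $i\in J$, take $u_{2e_i}=1$ for $i\notin J$, and set all other entries to zero. The Hessian then splits into nonsingular $2\times2$ blocks.

The vectors $u$ that make the point stationary with a singular $I$-block thus lie in an algebraic set of dimension at most $n-d-|J|-1$. The corresponding polynomials $P$ lie in the image under $\Psi$ of a finite union of manifolds of dimension at most $n-1$, which is a null set. There are finitely many pairs $(I,J)$, so the proposition follows. □
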